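\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning an Emphasis of Dimension-Free Width:\\ Convergent Off-Policy TD from Replay in Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected emphatic TD, or X-ETD($n$), weights replayed temporal-difference updates by a learned function of the state. It is known to converge if that function is close enough to the true expected emphasis. We remove this condition at a cost linear in the number $d$ of value parameters. An emphasis head with $m=O(\log(2\rho_{\max}^n)/(1-\gamma^n)^2)$ hidden units suffices, where $\rho_{\max}$ bounds the importance ratios. This width is the same for every state space, transition kernel and bounded feature map. When the head is trained alongside the values, X-ETD($n$) converges almost surely with $O(dm)$ memory and work per sample. The root mean squared error of its limit is at most $15/(1-\gamma^n)$ times the best uniform approximation error. We also prove local convergence for smooth nonlinear value functions. Finally, the width is optimal up to a constant among heads of polynomial range that satisfy the emphatic balance inequality.
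\end{abstract}

Replayed states are not distributed as the target policy would visit them. With function approximation, this mismatch can make temporal-difference (TD) learning diverge \citep{baird}. Emphatic TD corrects it with a weight accumulated along the trajectory \citep{sutton}, but a short replayed sequence does not carry that weight. \citet{jiang} therefore replace it by a learned estimate of its conditional expectation. Their main theorem says that the resulting algorithm, X-ETD($n$), converges when the estimate is fixed and its error is below a problem-dependent threshold.

A small model need not be able to meet that threshold, since the true emphasis can vary between states with identical features. Recent guarantees for learned occupancy weights also pay for the error of the weight model \citep{fqe,fore}. One can instead choose weights that satisfy a matrix inequality on the features \citep{kolter}. That requires a semidefinite program with order $d^2$ entries, and so gives up the linear memory that makes TD usable with large models.

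We show that neither an accurate emphasis nor quadratic memory is needed. Our head sees only $m$ linear projections of the features. The curvature of its training loss nevertheless controls all $d$ directions, up to a factor that tends to one with $m$ and does not involve $d$.

The paper provides
1) a time-reversed TD loss for which every second-order stationary point is a usable emphasis;
2) almost sure convergence of X-ETD($n$) with concurrently trained heads of dimension-free width, with a rate and with an error bound that has no emphasis-error term;
3) local convergence for nonlinear value functions;
4) a lower bound on the width.
All proofs are in the supplementary material.

\section{Background}

\subsection{Reinforcement learning problem setup}

A Markov decision process has a measurable state space, rewards in $[-1,1]$ and a discount function $\gamma(s)\in[0,1]$. We want the value $v_\pi$ of a policy $\pi$ from data generated by a policy $\mu$. Write $\gamma_t=\gamma(S_t)$ and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$.

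Each update uses a sequence $(S_0,A_0,R_1,\dots,S_n)$. In the \emph{i.i.d.\ setting}, which models replay, the sequences are independent and $S_0\sim d_\mu$. In the \emph{sequential setting}, the value updates use the successive overlapping windows of one trajectory. The emphasis is always trained on i.i.d.\ sequences. In the sequential setting these are independent of the trajectory.

\begin{assumption}[Sampling]\label{a:data}
The distribution $d_\mu$ is invariant under $\mu$. In the sequential setting, states and actions are finite and the behavior chain is ergodic.
\end{assumption}

Define
\[
W=\prod_{t=1}^n\gamma_t\rho_{t-1},\qquad (Qv)(s)=\E[Wv(S_n)\mid S_0=s].
\]
Thus $Q$ is the discounted $n$-step transition operator of $\pi$.

\begin{assumption}[Coverage and discounting]\label{a:cov}
We have $\pi\le\rho_{\max}\mu$ for some $\rho_{\max}<\infty$, and $Q1\le\beta$ for some $\beta<1$.
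\end{assumption}

One may take $\beta=(\sup_s\gamma(s))^n$ when this is below one. Put
\[
H=\frac1{1-\beta},\qquad \bar W=\rho_{\max}^n .
\]
Let $C\in[1,\infty]$ satisfy $Q(s,\cdot)\le C\,d_\mu$ for all $s$. The choice $C=\infty$ imposes no condition and is allowed throughout. A finite $C$ only improves the constants.

For functions of the state, $\ip fg=\E_{d_\mu}[fg]$, $\|v\|_\mu^2=\ip1{v^2}$ and $\|v\|_f^2=\ip f{v^2}$. The norm $\|v\|_\infty$ is the $d_\mu$-essential supremum. Parameter vectors and matrices carry the Euclidean and Frobenius norms.

\subsection{Policy evaluation}

Given an emphasis $f$, X-ETD($n$) moves the parameter $w\in\R^d$ along $f(S_0)\Delta(w)$, where
\[
\Delta(w)=\sum_{k=0}^{n-1}\Big(\prod_{i<k}\gamma_{i+1}\rho_i\Big)\rho_k
\big(R_{k+1}+\gamma_{k+1}v_w(S_{k+1})-v_w(S_k)\big)\nabla v_w(S_0).
\]
The conditional expectation of the sum telescopes:
\begin{equation}\label{eq:mean}
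\E[\Delta(w)\mid S_0=s]=\big((I-Q)(v_\pi-v_w)\big)(s)\,\nabla v_w(s).
\end{equation}
For features $\phi(s)\in\R^d$ write $\phi_z(s)=\phi(s)^\top z$. We always scale the features so that $\|\phi(s)\|\le1$. Except in Section~\ref{s:nonlinear}, $v_w=\phi_w$.

\begin{assumption}[Features]\label{a:feat}
The hyper-parameter $\sigma\in(0,1]$ is at most the smallest nonzero eigenvalue of $\Sigma=\E_{d_\mu}[\phi\phi^\top]$.
\end{assumption}

The features may be linearly dependent. We write $\cV$ for the range of $\Sigma$.

\paragraph{Balance}
The true expected emphasis $f^*$ satisfies $\ip{f^*}{u-Qu}=\ip1u$ for every bounded $u$. Much less is needed for stability. Call $f\ge0$ \emph{balanced} if
\begin{equation}\label{eq:balance}
\beta\ip f{Q(\phi_z^2)}\le\|\phi_z\|_f^2\qquad\text{for all }z.
\end{equation}
Because $(Qv)^2\le\beta Q(v^2)$, a strict version of this inequality makes the mean TD update stable. We aim for balance and make no attempt to estimate $f^*$.

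\section{Proposal: Learn a Narrow Emphasis}\label{s:alg}

\paragraph{The head}
Set
\begin{equation}\label{eq:width}
q=\lceil 2H\log(2\bar W)\rceil,\qquad m=\lceil4Hq\rceil\le16H^2\log(2\bar W).
\end{equation}
We train a sequence of heads, each covering the successors of the states weighted by the previous one. The length of the sequence and the output caps are
\[
K=1+\lceil4H\log(16\kappa)\rceil,\qquad B_k=\min\{(2\bar W)^k,2C\},\qquad B=B_{K-1},
\]
where $\kappa=\min\{C,1/\sigma\}$. A head of depth $k\ge1$ has parameter $\Theta\in\R^{d\times m}$ and output
\[
f_\Theta(s)=h_k\big(\|\Theta^\top\phi(s)\|^2\big),\qquad h_k(x)=\frac{x^q}{1+x^q/B_k}.
\]

\paragraph{Time-reversed TD with a target head}
Let $f$ be the frozen head of depth $k$. For the head of depth $k+1$, put $\Psi(x)=\int_0^xh_{k+1}$ and $g_\Theta=\|\Theta^\top\phi\|^2$, and use the loss
\begin{equation}\label{eq:loss}
\cL(\Theta)=\tfrac12\E\big[\Psi(g_\Theta(S_n))-Wf(S_0)\,g_\Theta(S_n)\big]+\tfrac\lambda2\|\Theta\|^2 .
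\end{equation}
One sequence gives the unbiased gradient estimate
\begin{equation}\label{eq:grad}
\big(f_\Theta(S_n)-Wf(S_0)\big)\,\phi(S_n)\phi(S_n)^\top\Theta+\lambda\Theta .
\end{equation}
Its first factor is a time-reversed TD error, and it takes $O(dm)$ operations to compute.

The loss need not be convex, but we do not need its global minimum. Let
\[
\nu(f)=\E_{d_\mu}[f^{1+1/q}],\qquad \omega=e^{-1/(2H)} .
\]
Call the target $f$ \emph{admissible} if $0\le f\le B_k$ and $\nu(f)\le1$. For a unit vector $z$, let $\Pi_z$ be the orthogonal projection $\Theta\mapsto zz^\top\Theta$.

\begin{proposition}[Landscape]\label{p:land}
If $f$ is admissible, then for every $\Theta$ and every unit vector $z$,
\begin{align}
\nu(f_\Theta)&\le\omega\,\nu(f)+\frac{\|\nabla\cL(\Theta)\|^2}{2\lambda},\label{eq:first}\\
\ip f{Q(\phi_z^2)}&\le\Big(1+\frac1{2H}\Big)\|\phi_z\|_{f_\Theta}^2+\lambda-\frac1m\tr\big(\Pi_z\nabla^2\cL(\Theta)\big).\label{eq:second}
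\end{align}
\end{proposition}

At a second-order stationary point, \eqref{eq:first} says that the new head is smaller than its target. By \eqref{eq:second}, it still covers the target's successors in every feature direction.

\paragraph{Training a head}
We use stochastic gradient Langevin dynamics \citep{welling}. Draw $\Theta_0\sim N(0,\tau I)$ and iterate
\begin{equation}\label{eq:sgld}
\Theta_{i+1}=\Theta_i-\eta G_i+\sqrt{2\eta\tau}\,\xi_i .
\end{equation}
Here $G_i$ averages \eqref{eq:grad} over $M$ fresh sequences and $\xi_i$ is an independent standard Gaussian. The output is one of $\Theta_0,\dots,\Theta_{N-1}$, with a uniform index drawn in advance. With the absolute constant $c_0\ge1$ of Lemma~\ref{l:lang}, we take
\begin{gather*}
\lambda=\frac{\sigma}{10^4HB\kappa^2K^2},\qquad L=14q^2\bar WB,\qquad
\tau=\frac{\lambda^3}{2dmL},\qquad \epsilon=\frac{\tau\lambda^2}{3c_0L^3},\\
\eta=\epsilon^2,\qquad M=\lceil\epsilon^{-2}\rceil,\qquad N=\lceil\epsilon^{-3}\rceil .
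\end{gather*}

\begin{proposition}[Trained head]\label{p:head}
If $f$ is admissible, the output head $f^+$ satisfies $\nu(f^+)\le\omega\nu(f)+\lambda$ with probability at least $1-\lambda$. Moreover, for every $z$,
\[
\ip f{Q(\phi_z^2)}\le\Big(1+\frac1{2H}\Big)\E\|\phi_z\|_{f^+}^2+2\lambda\|z\|^2 .
\]
\end{proposition}

\paragraph{The algorithm}
Learning proceeds in cycles $j=0,1,\dots$ of $T=KNM$ steps. Each cycle starts with $f_0\equiv1$ and has phases $k=0,\dots,K-1$ of $NM$ steps. Every step $t$ of phase $k$ makes the X-ETD($n$) update
\begin{equation}\label{eq:xetd}
w_{t+1}=w_t+\frac{\alpha_j}{NM}\,f_k(S_0^t)\,\Delta_t(w_t),
\end{equation}
where $S_0^t$ and $\Delta_t$ come from the $t$-th sequence. Meanwhile, if $k<K-1$, recursion \eqref{eq:sgld} trains $f_{k+1}$ with target $f_k$. In the i.i.d.\ setting the two learners may share their samples.

Old heads are discarded. The algorithm stores $w$ and four $d\times m$ matrices: the target, the current iterate, the selected iterate and a gradient accumulator. Memory and work per sample are $O(dm)$.

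\section{Expected Emphatic TD Learning with Narrow Heads}

Assumptions~\ref{a:data} and~\ref{a:cov} hold throughout. Let $\bar f=\sum_{k<K}\E f_k$, where the expectation is over the training of the heads. By \eqref{eq:mean}, the mean direction of a cycle at a fixed $w$ is $b-Aw$, with
\[
A=\E_{d_\mu}\big[\bar f\,\phi\,(\phi-Q\phi)^\top\big],\qquad
b=\E_{d_\mu}\big[\bar f\,\phi\,(I-Q)v_\pi\big].
\]

\subsection{Stability}

\begin{proposition}[Strict balance]\label{p:stab}
We have $1\le\bar f\le BK$ and $\ip{\bar f}1\le6H$. Every $z$ with $\|\phi_z\|_\mu^2\ge\sigma\|z\|^2$ satisfies
\begin{align}
\beta\ip{\bar f}{Q(\phi_z^2)}&\le\Big(1-\frac1{2H}\Big)\|\phi_z\|_{\bar f}^2-\frac14\|\phi_z\|_\mu^2,\label{eq:strict}\\
z^\top Az&\ge\frac1{4H}\|\phi_z\|_{\bar f}^2+\frac18\|\phi_z\|_\mu^2.\label{eq:pd}
\end{align}
\end{proposition}

Under Assumption~\ref{a:feat} this covers all $z\in\cV$. Hence $\bar f$ is balanced. Since $b$ and the range of $A$ lie in $\cV$, the equation $Aw=b$ has exactly one solution $w_\infty$ in $w_0+\cV$.

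\subsection{Convergence}

\begin{assumption}[Learning rates]\label{a:step}
The $\alpha_j\ge0$ are deterministic, $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$.
\end{assumption}

\begin{theorem}[Convergence with dimension-free width]\label{t:main}
Under Assumptions~\ref{a:data}--\ref{a:step}, run the algorithm of Section~\ref{s:alg}, whose heads have $m\le16H^2\log(2\rho_{\max}^n)$ hidden units. In both the i.i.d.\ and the sequential setting, for every $w_0$,
\[
\lim_{t\to\infty}w_t=w_\infty\quad\text{almost surely.}
\]
In the i.i.d.\ setting, let $\Lambda=2n\bar WBK$, $j_0=2^{11}\Lambda^2/\sigma^2$ and $\alpha_j=16/(\sigma(j+j_0))$. Then
\[
\E\|w_{jT}-w_\infty\|^2\le\frac{j_0}{j+j_0}\max\big\{\|w_0-w_\infty\|^2,\ 2(1+\|w_\infty\|)^2\big\},
\]
and $\|w_\infty\|\le\|w_0\|+48nH/\sigma$.
\end{theorem}

The theorem assumes nothing about how well $f^*$ or $v_\pi$ can be represented. Both $T$ and $j_0$ are polynomial in $d,n,H,\bar W,1/\sigma$ and $B$, and
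\[
B\le\min\big\{2C,\ 2\bar W(16/\sigma)^{2q}\big\}.
\]
Thus for fixed $n$, $H$ and $\bar W$ the sample cost is polynomial in $d$ and $1/\sigma$, even for deterministic dynamics on a continuous state space.

\begin{proposition}[Quality of the limit]\label{p:err}
Under Assumptions~\ref{a:data}--\ref{a:feat},
\[
\|v_{w_\infty}-v_\pi\|_\mu\le\inf_w\ \min\Big\{15H\,\|v_w-v_\pi\|_\infty,\ \ 7\sqrt{HKB\bar W}\,\|v_w-v_\pi\|_\mu\Big\}.
\]
\end{proposition}

The corresponding bound of \citet[Proposition 4]{jiang} has an additional term proportional to the emphasis error. Here there is no such term, and the factor $15H$ is independent of the features and of the mismatch between the policies. The limit generally differs from the fixed point of exact emphatic TD. Both equal $v_\pi$ when $v_\pi$ is representable.

\subsection{Nonlinear value functions}\label{s:nonlinear}

Linear memory allows us to use the full gradient of a network as the feature vector. During cycle $j$, give the heads the features $\phi(s)=\nabla v_{w_{jT}}(s)$, computed from a stored copy of the parameters. Update \eqref{eq:xetd} is unchanged.

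\begin{theorem}[Local convergence]\label{t:nonlin}
Consider the i.i.d.\ setting and suppose $v_{w_*}=v_\pi$. On a closed ball around $w_*$, suppose that $\|\nabla v_w(s)\|\le1$, that $\nabla v_w(s)$ is Lipschitz in $w$ uniformly in $s$, and that
\begin{equation}\label{eq:eb}
\|v_w-v_\pi\|_\mu^2\ge4\sigma\dist(w,Z)^2,
\end{equation}
where $Z$ is the set of points of the ball with $\|v_w-v_\pi\|_\mu=0$. Take $\alpha_j=16/(\sigma(j+j_0))$ with $j_0\ge1$. Then $w_t$ converges to a point of $Z$ with probability at least
\[
1-c\big(\|w_0-w_*\|+j_0^{-1/2}\big),
\]
where $c$ does not depend on $w_0$ or $j_0$.
\end{theorem}

On a finite ergodic problem, \eqref{eq:eb} holds for a small ball and small $\sigma$ whenever the Jacobian of $w\mapsto v_w$ has constant rank near $w_*$. This follows from the constant rank theorem. It includes over-parameterized networks whose Jacobian has full row rank.

\subsection{How narrow can the head be?}

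The next result allows any output function and any training method. It also allows random heads, and hence schedules that switch between heads.

\begin{theorem}[Lower bound on the width]\label{t:lower}
Let $n=1$, let the discount be a constant $\gamma=\beta$, and let $\rho\ge100$, $k\ge1$ and $H\ge40k$. Suppose
\[
m<\frac{H^2\log\rho}{200k}.
\]
For all large $d$ there are two problems, both with $\rho_{\max}=\rho$ and $f^*\le\rho H$, such that the following holds. Let $f(s)=F(\Theta^\top\phi(s))$, with random $\Theta\in\R^{d\times m}$ and random $F:\R^m\to[0,B']$, where $0<B'\le\rho^k\ip{\E f}1$.
\begin{enumerate}
\item[(a)] In the first problem, for which one can take $C=\rho$, the weight $\E f$ is not balanced.
\item[(b)] In the second, the matrix $\E_{d_\mu}[(\E f)\phi(\phi-Q\phi)^\top]$ has an eigenvalue with negative real part.
\end{enumerate}
\end{theorem}

On the first problem, the head that our algorithm uses at a uniformly random phase has the balanced mean $\bar f/K$. Its cap is at most $2\rho K$ times its mean mass, and $2\rho K\le\rho^3$ when $\rho\ge H\ge120$. In this regime, part (a) with $k=3$ shows that \eqref{eq:width} is optimal up to an absolute constant among balanced heads of that range. Part (b) shows that narrow heads of such range can be unstable even though the true emphasis is moderate. Our algorithm uses larger caps on the second problem, so we claim a match only for (a).

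\section{Related Work}

The closest result is Theorem 1 of \citet{jiang}. We take from that paper the value update and the use of a time-reversed TD error. Learned expected emphases go back to \citet{cofpac}, and truncation of the emphasis at a finite depth was analyzed by \citet{truncated}. Gradient TD converges in linear memory \citep{gtd}, but to the unweighted TD fixed point, whose error can be an arbitrarily large multiple of the best approximation error \citep{kolter}.

The idea of imposing a stability condition only on the feature span is due to \citet{kolter}. \citet{popql} make it practical with low-rank dual variables. Their choice of rank is empirical, and their gradient estimates rely on an accurate auxiliary model of a conditional expectation. Our rank is proved sufficient, and no such model is used.

Our stagewise loss resembles the fitted adjoint recursion of \citet{fore}. That method estimates the occupancy ratio, and its guarantees, like those for the weighted fitted evaluation of \citet{fqe}, include the error in approximating the ratio. \citet{qmmr} reweight data recursively by moment matching in finite-horizon evaluation. The optional constant $C$ is a form of the concentrability coefficient of \citet{xie}.

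Three ideas in the proofs come from elsewhere. A change of density turns an $L^p$ operator bound into an $L^2$ bound \citep{johnson}, which motivates the power $q$. Local optima of the low-rank factorization of \citet{burer} lose only $O(1/\mathrm{rank})$ in certain semidefinite programs \citep{mei}, and \eqref{eq:second} averages the Hessian in the same spirit. Lemma~\ref{l:lang} is a variant of the Fisher information guarantee of \citet{bala} for averaged Langevin iterates. We prove the form we need directly.

\section{Conclusion}

X-ETD($n$) converges without an accurate emphasis, using a head whose width depends only on the discount, $n$ and the largest importance ratio. The result has limits. It needs $\beta<1$, a valid choice of $\sigma$, and step sizes that are constant within cycles. The polynomial bounding the cycle length has high degree, and we have not tested the method empirically. The nonlinear guarantee is local and assumes that $v_\pi$ is representable.

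\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Time-reversed TD}

\paragraph{Proof of Proposition~\ref{p:land}}
\begin{proof}
Write $h=h_{k+1}$, $g=g_\Theta$ and $a=1+1/q\le2$. Let $p(s)=\E[Wf(S_0)\mid S_n=s]$. Since $S_n\sim d_\mu$, we have $\ip pu=\ip f{Qu}$ for bounded $u$, and
\[
\cL(\Theta)=\tfrac12\E_{d_\mu}[\Psi(g)-pg]+\tfrac\lambda2\|\Theta\|^2 .
\]
Clearly $p\le\bar WB_k$. Also $p\le C$, because $\ip f1\le\nu(f)^{1/a}\le1$ and $Q(s,\cdot)\le Cd_\mu$. Hence $0\le p\le B_{k+1}/2$ almost everywhere. Jensen's inequality gives
\[
\nu(p)\le\E[W^af(S_0)^a]\le\bar W^{1/q}\,\E[Wf(S_0)^a]\le\bar W^{1/q}\beta\,\nu(f).
\]
As $(2\bar W)^{1/q}\le e^{1/(2H)}$ and $\beta\le e^{-1/H}$, this yields $2^{1/q}\nu(p)\le\omega\nu(f)$.

\emph{First order.} The inverse of $h$ is $h^{-1}(y)=(y/(1-y/B_{k+1}))^{1/q}$. The function $J(y)=\int_0^yh^{-1}$ is convex. It satisfies $J(y)\ge y^a/a$ on $[0,B_{k+1})$ and $J(y)\le2^{1/q}y^a/a$ on $[0,B_{k+1}/2]$. Since $J'(f_\Theta)=g$, convexity gives $(f_\Theta-p)g\ge J(f_\Theta)-J(p)$. Therefore
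\begin{equation}\label{eq:diss}
\ip\Theta{\nabla\cL(\Theta)}=\ip{f_\Theta-p}g+\lambda\|\Theta\|^2
\ge\frac{\nu(f_\Theta)-\omega\nu(f)}a+\lambda\|\Theta\|^2 .
\end{equation}
Now \eqref{eq:first} follows from $\ip\Theta{\nabla\cL}-\lambda\|\Theta\|^2\le\|\nabla\cL\|^2/(4\lambda)$.

\emph{Second order.} The matrices $ze_1^\top,\dots,ze_m^\top$ form an orthonormal basis of the range of $\Pi_z$. With $y=\Theta^\top\phi$, the second derivative of $\cL$ along $ze_i^\top$ is
\[
\E_{d_\mu}\big[(h(g)+2h'(g)y_i^2-p)\,\phi_z^2\big]+\lambda .
\]
Sum over $i$, and use $\sum_iy_i^2=g$ and
\begin{equation}\label{eq:hprime}
xh'(x)=q\,h(x)\big(1-h(x)/B_{k+1}\big)\le q\,h(x).
\end{equation}
This gives
\[
\tr(\Pi_z\nabla^2\cL)\le(m+2q)\|\phi_z\|_{f_\Theta}^2-m\ip f{Q(\phi_z^2)}+m\lambda .
\]
Since $2q/m\le1/(2H)$, inequality \eqref{eq:second} follows.
\end{proof}

The next lemma shows that Langevin iterates are approximately second-order stationary in expectation. Hessians carry the operator norm.

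\begin{lemma}\label{l:lang}
Let $L\ge1$, $0<\lambda\le1$, $0<\tau\le1/D$ and $0<\eta\le\lambda/(4L^2)$. Let $\cL:\R^D\to\R$ have an $L$-Lipschitz Hessian of norm at most $L$, and suppose
\[
\cL(0)=0,\qquad\nabla\cL(0)=0,\qquad\cL\ge-1,\qquad\ip x{\nabla\cL(x)}\ge\lambda\|x\|^2-1 .
\]
Let $X_0\sim N(0,\tau I)$ and $X_{i+1}=X_i-\eta G_i+\sqrt{2\eta\tau}\,\xi_i$, with fresh standard Gaussians $\xi_i$. Given the past, let $G_i$ be the mean of $M$ independent unbiased estimates of $\nabla\cL(X_i)$, each of norm at most $L\|X_i\|$. Let $X$ be chosen uniformly from $X_0,\dots,X_{N-1}$. There is an absolute constant $c_0\ge1$ such that, for every orthogonal projection $\Pi$,
\[
\E\big[\|\Pi\nabla\cL(X)\|^2-2\tau\tr(\Pi\nabla^2\cL(X))\big]
\le\frac{c_0L^3}\lambda\Big(\frac1{\eta N}+\sqrt\eta+\frac1{\sqrt M}\Big).
\]
\end{lemma}

\begin{proof}
Put $\delta=L^3\lambda^{-1}(\sqrt\eta+M^{-1/2})$. Constants in $O(\cdot)$ are absolute.

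\emph{Moments.} Expanding the square gives $\E\|X_{i+1}\|^2\le(1-\eta\lambda)\E\|X_i\|^2+4\eta$. Hence $\E\|X_i\|^2\le4/\lambda$ for all $i$, and
\begin{equation}\label{eq:mom}
\E\|G_i\|^2\le\frac{4L^2}\lambda,\qquad
\E\|G_i-\nabla\cL(X_i)\|^2\le\frac{4L^2}{\lambda M},\qquad
\E\|X_{i+1}-X_i\|^2\le3\eta .
\end{equation}

\emph{Energy.} Let $Y=X_i-\eta G_i$. Taylor expansions at $X_i$ and at $Y$ give
\begin{align*}
\E\cL(Y)&\le\E\cL(X_i)-\eta\E\|\nabla\cL(X_i)\|^2+2\eta^2L^3/\lambda,\\
\E\cL(X_{i+1})&\le\E\cL(Y)+\eta\tau\,\E\tr\nabla^2\cL(Y)+O\big(L(\eta\tau D)^{3/2}\big).
\end{align*}
The function $\tau\tr\nabla^2\cL$ is $L$-Lipschitz because $\tau D\le1$. Thus
\begin{equation}\label{eq:energy}
\E\cL(X_{i+1})-\E\cL(X_i)\le\eta\,\E\big[\tau\tr\nabla^2\cL(X_i)-\|\nabla\cL(X_i)\|^2\big]+O(\eta\delta).
\end{equation}

\emph{Entropy.} Let $\Ent$ denote differential entropy. Each $X_i$ and each pair $(X_i,X_{i+1})$ has a bounded density and a finite second moment, so their entropies are finite. Conditioning on $G_i$ shows that
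\[
\Ent(X_{i+1}\mid X_i)\ge\tfrac D2\log(4\pi e\eta\tau).
\]
Put $u=(2\Pi-I)\nabla\cL$. Entropy is at most cross-entropy, here taken against the Gaussian with mean $X_{i+1}+\eta u(X_{i+1})$ and covariance $2\eta\tau I$. Hence
\begin{align*}
\Ent(X_i\mid X_{i+1})
&\le\tfrac D2\log(4\pi\eta\tau)+\frac{\E\|\eta(G_i-u(X_{i+1}))-\sqrt{2\eta\tau}\,\xi_i\|^2}{4\eta\tau}\\
&=\tfrac D2\log(4\pi e\eta\tau)+\frac\eta{4\tau}\E\|G_i-u(X_{i+1})\|^2+\eta\,\E\operatorname{div}u(X_{i+1}).
\end{align*}
The equality uses $\E\ip{G_i}{\xi_i}=0$ and the Gaussian integration by parts formula
$\E\ip{u(X_{i+1})}{\xi_i}=\sqrt{2\eta\tau}\,\E\operatorname{div}u(X_{i+1})$.

The matrix $2\Pi-I$ is orthogonal, so $u$ and $\tau\operatorname{div}u$ are $L$-Lipschitz. By \eqref{eq:mom},
\[
G_i-u(X_{i+1})=2(I-\Pi)\nabla\cL(X_i)+\zeta,\qquad
(\E\|\zeta\|^2)^{1/2}\le\frac{2L}{\sqrt{\lambda M}}+L\sqrt{3\eta}.
\]
The chain rule says $\Ent(X_i)-\Ent(X_{i+1})=\Ent(X_i\mid X_{i+1})-\Ent(X_{i+1}\mid X_i)$. Using Cauchy--Schwarz and \eqref{eq:mom} for the error terms, we get
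\begin{multline}\label{eq:entropy}
\tau\big(\Ent(X_i)-\Ent(X_{i+1})\big)\\
\le\eta\,\E\big[\|(I-\Pi)\nabla\cL(X_i)\|^2+\tau\tr\big((2\Pi-I)\nabla^2\cL(X_i)\big)\big]+O(\eta\delta).
\end{multline}

\emph{Summation.} Let $E_i=\E\cL(X_i)-\tau\Ent(X_i)$. Adding \eqref{eq:energy} and \eqref{eq:entropy} gives
\[
\eta\,\E\big[\|\Pi\nabla\cL(X_i)\|^2-2\tau\tr(\Pi\nabla^2\cL(X_i))\big]\le E_i-E_{i+1}+O(\eta\delta).
\]
A Gaussian maximizes entropy for a given second moment, so
\[
E_0-E_N\le\frac L2+1+\frac{\tau D}2\log\frac4{\lambda\tau D}\le\frac{4L}\lambda .
\]
Sum over $i<N$ and divide by $\eta N$.
\end{proof}

\paragraph{Proof of Proposition~\ref{p:head}}
\begin{proof}
We check the hypotheses of Lemma~\ref{l:lang} with $D=dm$, in the notation of the proof of Proposition~\ref{p:land}. The loss and its gradient vanish at zero. Inequality \eqref{eq:diss} gives $\ip\Theta{\nabla\cL}\ge\lambda\|\Theta\|^2-1$. Young's inequality $\Psi(g)+J(p)\ge pg$ gives $\cL\ge-\omega\nu(f)/(2a)\ge-1$. The estimate \eqref{eq:grad} has norm at most $(\bar WB+1)\|\Theta\|\le L\|\Theta\|$.

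By \eqref{eq:hprime}, $\|\nabla^2\cL\|\le(1+2q)B+B/2+1\le L$. Differentiating the identity in \eqref{eq:hprime} gives $|x^2h''(x)|\le2q^2h(x)$. Also $h(x)\le\min\{x^q,B\}\le B\sqrt x$. With $x=\|y\|^2$, the third derivative of $\frac12\Psi(\|y\|^2)$ along a unit vector $e$ therefore satisfies
\[
\big|4h''(x)\ip ye^3+6h'(x)\ip ye\big|\le(8q^2+6q)B\le L .
\]
A symmetric trilinear form on a Euclidean space attains its norm on the diagonal. The map $\Theta\mapsto\Theta^\top\phi(s)$ has norm at most one, and the other terms of $\cL$ are quadratic. So $\nabla^2\cL$ is $L$-Lipschitz.

Our parameters satisfy the conditions on $\tau$ and $\eta$, and make the bound of the lemma at most $\tau\lambda$. With $\Pi=I$ it gives
\[
\E\|\nabla\cL\|^2\le\tau\lambda+2\tau dmL\le2\lambda^3
\]
at the output. By Markov's inequality, $\|\nabla\cL\|^2\le2\lambda^2$ with probability at least $1-\lambda$. The first claim now follows from \eqref{eq:first}. With $\Pi=\Pi_z$ the lemma gives $\E\tr(\Pi_z\nabla^2\cL)\ge-\lambda/2$. Taking expectations in \eqref{eq:second} proves the second claim for unit $z$, and homogeneity gives the rest.
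\end{proof}

\section{X-ETD($n$)}

\paragraph{Proof of Proposition~\ref{p:stab}}
\begin{proof}
The pointwise bounds follow from $f_0=1$ and $0\le f_k\le B$.

\emph{Mass.} Let $\mathcal G_k$ be the event that $\nu(f_i)\le\omega\nu(f_{i-1})+\lambda$ for all $1\le i\le k$. We have $1/(1-\omega)\le2H+1\le3H$ and $\lambda\le1-\omega$. Hence, on $\mathcal G_k$,
\[
\nu(f_k)\le\min\{1,\ \omega^k+3H\lambda\}.
\]
In particular $f_k$ is admissible there. Applying Proposition~\ref{p:head} conditionally at each depth gives $\Pr(\mathcal G_k^c)\le k\lambda$. On $\mathcal G_k$ we also have $\ip{f_k}1\le\nu(f_k)^{q/(q+1)}\le\nu(f_k)^{1/2}$. By the choice of $\lambda$,
\[
\E\ip{f_k}1\le\omega^{k/2}+\sqrt{3H\lambda}+BK\lambda\le e^{-k/(4H)}+\frac1{16\kappa K}.
\]
Summing gives $\ip{\bar f}1\le4H+1+\frac1{16}\le6H$. The choice of $K$ gives $\E\ip{f_{K-1}}1\le1/(8\kappa)$.

\emph{Balance.} Let $v=\phi_z$ with $\|v\|_\mu^2\ge\sigma\|z\|^2$. For $k<K-1$, apply Proposition~\ref{p:head} on $\mathcal G_k$, and use $\ip{f_k}{Q(v^2)}\le B\|z\|^2$ on its complement:
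\[
\E\ip{f_k}{Q(v^2)}\le\Big(1+\frac1{2H}\Big)\E\|v\|_{f_{k+1}}^2+(2+BK)\lambda\|z\|^2 .
\]
The error terms sum to at most $\sigma\|z\|^2/8\le\|v\|_\mu^2/8$. For the last depth, $Q(v^2)\le\min\{C\|v\|_\mu^2,\|z\|^2\}\le\kappa\|v\|_\mu^2$. Thus $\E\ip{f_{K-1}}{Q(v^2)}\le\|v\|_\mu^2/8$. Adding over all depths and using $f_0=1$,
\[
\ip{\bar f}{Q(v^2)}\le\Big(1+\frac1{2H}\Big)\big(\|v\|_{\bar f}^2-\|v\|_\mu^2\big)+\frac14\|v\|_\mu^2 .
\]
Multiply by $\beta=1-1/H$. Since $\beta(1+\frac1{2H})\le1-\frac1{2H}$ and $1-\frac1{2H}\ge\frac12$, we obtain \eqref{eq:strict}. Finally,
\[
z^\top Az=\ip{\bar f}{v^2-vQv}\ge\tfrac12\|v\|_{\bar f}^2-\tfrac12\|Qv\|_{\bar f}^2
\ge\tfrac12\|v\|_{\bar f}^2-\tfrac\beta2\ip{\bar f}{Q(v^2)},
\]
so \eqref{eq:strict} implies \eqref{eq:pd}.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}}
We use the theorem of \citet{rs} in the following form. Suppose nonnegative adapted variables satisfy $\E[V_{j+1}\mid\cF_j]\le(1+c_j)V_j-U_j$, with deterministic summable $c_j\ge0$. Then almost surely $V_j$ has a finite limit and $\sum_jU_j<\infty$.

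\begin{proof}
Let $\cF_j$ be generated by all randomness used before cycle $j$. Put $x_j=w_{jT}-w_\infty$ and $R=1+\|w_\infty\|$. Sampled features lie in $\cV$ almost surely, so $x_j\in\cV$. By \eqref{eq:pd}, $x_j^\top Ax_j\ge\sigma\|x_j\|^2/8$.

\emph{One cycle.} With $k(t)$ the phase of step $t$, define the random affine map
\[
Y_j(w)=\frac1{NM}\sum_{t=jT}^{(j+1)T-1}f_{k(t)}(S_0^t)\,\Delta_t(w).
\]
Each increment in \eqref{eq:xetd} has norm at most $\alpha_j\Lambda(1+\|w_t\|)/T$ and is $(\alpha_j\Lambda/T)$-Lipschitz in $w_t$. Suppose $\alpha_j\Lambda\le1$, as holds for all large $j$. Then for $jT\le t\le(j+1)T$,
\begin{equation}\label{eq:within}
\|w_t-w_{jT}\|\le(e^{\alpha_j\Lambda}-1)(1+\|w_{jT}\|)\le2\alpha_j\Lambda(R+\|x_j\|).
\end{equation}
Consequently $\|x_{j+1}-x_j-\alpha_jY_j(w_{jT})\|\le2\alpha_j^2\Lambda^2(R+\|x_j\|)$, and
\begin{equation}\label{eq:cycle}
\|x_{j+1}\|^2\le\|x_j\|^2+2\alpha_j\ip{x_j}{Y_j(w_{jT})}+16\alpha_j^2\Lambda^2(R^2+\|x_j\|^2).
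\end{equation}

\emph{Almost sure convergence.} For $i\ge j$ let $e_{ij}(w)=\E[Y_i(w)\mid\cF_j]-(b-Aw)$. In the i.i.d.\ setting $e_{ij}=0$, because cycles are independent and each head is independent of the sequences it weights. In the sequential setting, the heads of cycle $i$ are independent of $\cF_j$ and the trajectory. A finite ergodic chain mixes geometrically, so the coefficients of the affine map $e_{ij}$ are bounded by $c\chi^{i-j}$ for some $\chi<1$. Here and below, $c$ is a deterministic constant that may change from line to line.

We use a perturbed Lyapunov function \citep{kushner}. Put
\[
\tilde\alpha_j=\sum_{i\ge j}\alpha_i\chi^{i-j},\qquad
\psi_j(w)=2\sum_{i\ge j}\alpha_i\ip{w-w_\infty}{e_{ij}(w)},\qquad
V_j=1+\|x_j\|^2+\psi_j(w_{jT}).
\]
Young's convolution inequality gives $\sum_j\tilde\alpha_j^2<\infty$. The function $\psi_j$ is a quadratic polynomial with coefficients at most $c\tilde\alpha_j$. Hence $V_j=(1+O(\tilde\alpha_j))(1+\|x_j\|^2)$, and \eqref{eq:within} gives
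\[
|\psi_{j+1}(w_{(j+1)T})-\psi_{j+1}(w_{jT})|\le c\,\alpha_j\tilde\alpha_{j+1}(1+\|x_j\|^2).
\]
By the tower property,
\[
\E[\psi_{j+1}(w_{jT})\mid\cF_j]=\psi_j(w_{jT})-2\alpha_j\ip{x_j}{e_{jj}(w_{jT})} .
\]
Combining these with \eqref{eq:cycle}, for all large $j$,
\[
\E[V_{j+1}\mid\cF_j]\le\big(1+c\alpha_j^2+c\tilde\alpha_{j+1}^2\big)V_j-\frac\sigma4\alpha_j\|x_j\|^2 .
\]
So almost surely $\|x_j\|^2$ converges and $\sum_j\alpha_j\|x_j\|^2<\infty$. Since $\sum_j\alpha_j=\infty$, the limit is zero. By \eqref{eq:within}, $w_t\to w_\infty$.

\emph{Rate.} The stated step sizes satisfy $\alpha_j\Lambda\le1$ and $16\Lambda^2\alpha_j\le\sigma/8$. In the i.i.d.\ setting, \eqref{eq:cycle} shows that $u_j=\E\|x_j\|^2$ satisfies
\begin{equation}\label{eq:rec}
u_{j+1}\le\Big(1-\frac2{j+j_0}\Big)u_j+\frac{c_1}{(j+j_0)^2}
\end{equation}
with $c_1=2j_0R^2$. Induction gives $u_j\le\max\{j_0u_0,c_1\}/(j+j_0)$, which is the claimed rate.

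Finally, $A$ vanishes on $\cV^\perp$, and $\|b\|\le6Hn$ because $|(I-Q)v_\pi|\le n$. So the component of $w_\infty$ in $\cV$ has norm at most $8\|b\|/\sigma\le48nH/\sigma$. Its component in $\cV^\perp$ is that of $w_0$.
\end{proof}

\paragraph{Proof of Proposition~\ref{p:err}}
\begin{proof}
Fix $w$ and put $\xi=v_\pi-v_w$. We may assume $w\in w_0+\cV$, since moving $w$ along $\cV^\perp$ changes $v_w$ only on a null set. Let $z=w_\infty-w\in\cV$. From $Aw_\infty=b$,
\[
z^\top Az=\ip{\bar f}{\phi_z\,(I-Q)\xi}\le\frac1{4H}\|\phi_z\|_{\bar f}^2+H\|(I-Q)\xi\|_{\bar f}^2 .
\]
With \eqref{eq:pd}, this gives $\|\phi_z\|_\mu^2\le8H\|(I-Q)\xi\|_{\bar f}^2$. We bound the last norm in two ways. From $\ip{\bar f}1\le6H$,
\[
\|(I-Q)\xi\|_{\bar f}^2\le24H\|\xi\|_\infty^2 .
\]
From $\bar f\le BK$ and $\|Q\xi\|_\mu^2\le\E[W\xi(S_n)^2]\le\bar W\|\xi\|_\mu^2$,
\[
\|(I-Q)\xi\|_{\bar f}^2\le4BK\bar W\|\xi\|_\mu^2 .
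\]
The claim follows from $\|v_{w_\infty}-v_\pi\|_\mu\le\|\phi_z\|_\mu+\|\xi\|_\mu$, since $\sqrt{192}+1\le15$ and $\sqrt{32}+1\le7$.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:nonlin}}
\begin{proof}
Let $R_0$ be the radius of the ball and $\ell>0$ a Lipschitz constant for the gradient. Put $R=\min\{R_0/2,\sigma/(96H\ell)\}$. By enlarging $c$, we may assume that $\|w_0-w_*\|\le R/2$ and that $j_0$ exceeds any fixed constant. Let $j_*$ be the first $j$ with $\|w_{jT}-w_*\|>R$.

On the ball, the maps $\Delta_t$ are uniformly bounded and Lipschitz. So for large $j_0$ and $j<j_*$, cycle $j$ stays in the ball, its iterates move by $O(\alpha_j)$, and
\begin{equation}\label{eq:nl}
w_{(j+1)T}=w_{jT}+\alpha_jY_j+O(\alpha_j^2),\qquad \|Y_j\|\le c .
\end{equation}
Here $Y_j=Y_j(w_{jT})$ is defined as before. Given $\cF_j$, the features $\phi=\nabla v_{w_{jT}}$ are fixed, so Proposition~\ref{p:stab} applies to the conditional mean $\bar f$ of the sum of the heads. By \eqref{eq:mean},
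\[
\bar Y_j:=\E[Y_j\mid\cF_j]=-\E_{d_\mu}\big[\bar f\,\phi\,(I-Q)(v_{w_{jT}}-v_\pi)\big].
\]
Let $w^\circ$ be a nearest point of the compact set $Z$ to $w_{jT}$, and let $z=w_{jT}-w^\circ$. Then $\|z\|\le R$ and $\|\bar Y_j\|\le12H\|z\|$. By Taylor's theorem, $v_{w_{jT}}-v_\pi=\phi_z+\zeta$ with $\|\zeta\|_\infty\le\ell\|z\|^2/2$. Together with \eqref{eq:eb}, this gives $\|\phi_z\|_\mu\ge\sqrt\sigma\|z\|$. So \eqref{eq:pd} applies, and
\[
\ip z{\bar Y_j}\le-\frac\sigma8\|z\|^2+6H\ell\|z\|^3\le-\frac\sigma{16}\|z\|^2 .
\]
Let $u_j=\E[\dist(w_{jT},Z)^2\mathbf 1\{j<j_*\}]$. Since $\dist(w_{(j+1)T},Z)\le\|w_{(j+1)T}-w^\circ\|$, the last display and \eqref{eq:nl} show that $u_j$ satisfies \eqref{eq:rec}, with $c_1$ independent of $j_0$. Thus $u_j\le(j_0u_0+c_1)/(j+j_0)$, and
\[
\E\sum_{j<j_*}\alpha_j\|\bar Y_j\|\le12H\sum_j\alpha_j\sqrt{u_j}\le c\big(\|w_0-w_*\|+j_0^{-1/2}\big).
\]
The martingale with increments $\alpha_j(Y_j-\bar Y_j)\mathbf 1\{j<j_*\}$ has total variance at most $c/j_0$. The remainders in \eqref{eq:nl} sum to at most $c/j_0$. Hence the stopped sequence $w_{(j\wedge j_*)T}$ converges almost surely. By Doob's inequality,
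\[
\E\sup_j\|w_{(j\wedge j_*)T}-w_0\|\le c\big(\|w_0-w_*\|+j_0^{-1/2}\big).
\]
On $\{j_*<\infty\}$ the supremum is at least $R/2$, so Markov's inequality gives the required bound on $\Pr(j_*<\infty)$. On $\{j_*=\infty\}$ the whole sequence $w_t$ converges. Its limit lies in $Z$ almost surely, by $u_j\to0$ and Fatou's lemma.
\end{proof}

\section{Width}

\paragraph{Proof of Theorem~\ref{t:lower}}
\begin{proof}
\emph{The problems.} A state is a pair $(i,x)$ with level $i\in\{0,1\}$ and $x$ on the unit sphere of $\R^d$. The features are $\phi(0,x)=\gamma^2x$ and $\phi(1,x)=x$. Action \emph{down} moves to level $0$ and redraws $x$ uniformly. Action \emph{up} moves to level $1$. It redraws $x$ in the first problem and keeps $x$ in the second. The target policy always goes up, and the behavior policy goes up with probability $1/\rho$.

In both problems $d_\mu$ is uniform on each level and gives mass $1/\rho$ to level $1$. The true emphasis is $1$ on level $0$ and $1+\rho\gamma H\le\rho H$ on level $1$. In the first problem $Q(s,\cdot)\le\rho\,d_\mu$.

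\emph{Level $1$ must carry much of the weight.} Let $u_i$ be the mass of $(\E f)\,d_\mu$ on level $i$. In the first problem, summing \eqref{eq:balance} over an orthonormal basis gives $\gamma^2(u_0+u_1)\le\gamma^4u_0+u_1$, that is, $u_1\ge\gamma^2u_0$. In the second, the matrix in (b) has trace
\[
u_0(\gamma^4-\gamma^3)+u_1(1-\gamma)=(1-\gamma)(u_1-\gamma^3u_0).
\]
So if (a) or (b) fails, then $u_1\ge\gamma^3u_0\ge u_0/2$. We show that this is impossible.

Let $p_i$ be the mean of $f/B'$ over the head and a uniform state of level $i$. Then $u_1=B'p_1/\rho$ and $u_0\ge B'p_0/2$. Also $u_1\ge(u_0+u_1)/3\ge B'\rho^{-k}/3$. Hence
\[
p_0\le4p_1/\rho,\qquad p_1\ge\rho^{1-k}/3 .
\]

\emph{Reduction to Gaussians.} By changing $F$, we may assume that $\Theta/\sqrt d$ has orthonormal columns. The law of $\Theta^\top x$ then does not depend on $\Theta$. Its density is proportional to $(1-\|y\|^2/d)_+^{(d-m-2)/2}$, which converges in total variation to that of $N(0,I_m)$ as $d\to\infty$. Take $d$ so large that the distance is at most $\rho^{-k}/3$, and hence at most $p_1/\rho$.

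Let $\tilde p_0$ and $\tilde p_1$ be the means of $F/B'$ under $P_0=N(0,\gamma^4I_m)$ and $P_1=N(0,I_m)$. Since $\rho\ge100$,
\[
\tilde p_1\ge p_1/2\ge\rho^{-k},\qquad \tilde p_0\le5p_1/\rho\le\tilde p_1/\sqrt\rho .
\]

\emph{The two Gaussians are too close.} Put $r=4k+1$ and $\mathcal D=\E_{P_0}[(dP_1/dP_0)^r]$. Since $0\le F/B'\le1$, H\"older's inequality gives $\tilde p_1^{\,r}\le\tilde p_0^{\,r-1}\mathcal D$. Thus $\mathcal D\ge\tilde p_1\rho^{2k}\ge\rho^k$.

On the other hand, let $\delta=1-\gamma^4\le4/H$, so that $r\delta\le20k/H\le1/2$. Evaluating the Gaussian integral gives
\[
\log\mathcal D=\frac m2\big(r\log(1-\delta)-\log(1-r\delta)\big)\le\frac{m(r\delta)^2}2\le\frac{200k^2m}{H^2}.
\]
Hence $m\ge H^2\log\rho/(200k)$, contrary to the hypothesis.
\end{proof}

\end{document}
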